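\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{informal}{Informal Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Ran}{\mathbb{R}_{\mathrm{an}}}
\newcommand{\F}{\mathcal{F}_{d,s}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\DeclareMathOperator{\dist}{dist}

\title{Approximation Power of Definable Neural Networks:\\
Every Admissible Rate Is the Minimax Rate of an Analytic Sigmoid}
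\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Definability in an o-minimal structure has been proposed as a general setting for deep learning. It covers the activations used in practice and excludes the ``superexpressive'' ones, for which a network of fixed size approximates every continuous function. All non-affine definable activations share a common set of upper bounds, which suggests that they also share their optimal approximation rates.

We show that the optimal rate can instead be prescribed. Let $R$ be any unbounded non-decreasing function such that $R(m)/m^{\gamma}$ is non-increasing for some $\gamma<1/2$. We construct one strictly increasing analytic sigmoid, definable in $\Ran$, for which the network size needed to approximate the $s$-H\"older ball on $[0,1]^d$ to accuracy $\eps$ is $\Theta(R(\eps^{-d/s}))$, simultaneously for all $d$ and $s$. Bounded depth attains this size. The matching lower bound holds at every depth and for arbitrary real weights.

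Consequently, the minimax exponents of definable activations fill exactly the interval $[0,d/(2s)]$, and the only lower bound implied by o-minimality is that the size tends to infinity. For the same sigmoid, almost every Brownian path needs size $\Theta(R(\eps^{-2}))$, and the hardest Boolean function of $d$ bits needs size $\Theta(d+R(2^d))$. The proof stores infinitely many gates in one analytic function by secret sharing, and shows that large weights give no discount on their use.
\end{abstract}

\noindent O-Minimality, Neural Network Expressivity, Minimax Rates, Lower Bounds, Real-Valued Computation.

\section{The Gap: Tameness Does Not Determine Approximation Power}

How large must a network be to approximate every $s$-H\"older function on $[0,1]^d$ to accuracy $\eps$? The known answers are of two kinds. For ReLU and other piecewise polynomial activations, the size is $\eps^{-d/(2s)+o(1)}$, the square root of the metric entropy \cite{Yar18,YZ}. For the logistic sigmoid it is also polynomial in $1/\eps$ \cite{KM,YZ}. On the other hand, specially designed activations achieve every accuracy with a bounded number of neurons \cite{MP,Yar21,ZSY}.

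Kratsios, Brugiapaglia, Kim, Cousins and S\'aez de Oc\'ariz Borde \cite{Source} use o-minimality to separate these two kinds. They compile real circuits into networks with definable non-linearities, and obtain upper bounds that hardly depend on the non-linearity. From this they argue that approximation power should not be used to tell such models apart. They also ask whether richer definable dictionaries can provably outperform circuits \cite[Sections 1.3 and 7.1]{Source}.

To compare activations one needs lower bounds as well. Definability makes the VC dimension of each architecture finite \cite{Las,Companion}, but that statement contains no rate. We therefore ask:
\begin{equation}\tag{Q}\label{eq:Q}
\textit{Which functions of $\eps$ are the optimal network size for some definable activation?}
\end{equation}

\subsection{How Small Can a Definable Network Be: Qualitative Guarantees}

A definable activation cannot reach every accuracy with bounded size. Our first result says that it can come arbitrarily close to doing so.

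\begin{informal}[Unboundedness Is the Only Obstruction: cf.\ Theorem~\ref{thm:qual}]
A size budget suffices for some definable activation to approximate a H\"older ball if and only if the budget tends to infinity as $\eps\to0$.
\end{informal}

\subsection{Which Rates Occur: Quantitative Guarantees}

Our main result answers \eqref{eq:Q}, up to constant factors, for all sufficiently regular rates. Table~\ref{tab:rates} compares it with earlier work.

\begin{informal}[The Minimax Rate Can Be Prescribed: cf.\ Theorem~\ref{thm:main}]
Every regular unbounded rate that is polynomially below the square root of the metric entropy is the optimal network size for some definable analytic sigmoid.
\end{informal}

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lclll@{}}
\toprule
Activation & Definable & Lower bound & Upper bound & Reference\\
\midrule
Piecewise polynomial & yes & $\eps^{-d/(2s)}$ & $\eps^{-d/(2s)-o(1)}$ & \cite{GJ,Yar18,YZ}\\
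Logistic sigmoid & yes & $\eps^{-d/(4s)}$ & $\eps^{-d/(2s)-o(1)}$ & \cite{KM,YZ}\\
Superexpressive & no & $1$ & $1$ & \cite{MP,Yar21,ZSY}\\
\midrule
Analytic sigmoid $\sigma_R$ & yes & $R(\eps^{-d/s})$ & $R(\eps^{-d/s})$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\caption{\textbf{Network size for the $s$-H\"older ball on $[0,1]^d$}, up to constants. One may take $R(m)$ of order $m^\gamma$ with $0<\gamma<1/2$, or $(\log m)^a$ with $a>0$, or $\log\log m$, or $\log^*m$.}
\label{tab:rates}
\end{table}

\subsection{Implications and Direct Consequences}

\begin{enumerate}
\item[(i)] \textbf{The Full Spectrum of Exponents.} The minimax exponents of non-affine definable activations are exactly the numbers in $[0,d/(2s)]$ (Corollary~\ref{cor:spectrum}).

\item[(ii)] \textbf{No Definable Activation Is Best.} Each one is outperformed by another, by any prescribed margin and at every sufficiently small error (Corollary~\ref{cor:speedup}).

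\item[(iii)] \textbf{The Hardness of a Brownian Path Depends on the Activation.} The motivating hard function of \cite{Source} almost surely has complexity $\Theta(R(\eps^{-2}))$ for $\sigma_R$ (Corollary~\ref{cor:brown}).

\item[(iv)] \textbf{Definable Networks Can Be Exponentially Smaller Than Circuits.} For one fixed definable sigmoid, every Boolean function has a network of linear size and bounded depth (Corollary~\ref{cor:bool}).

\item[(v)] \textbf{Approximation Power Does Distinguish Definable Models.} The upper bounds of \cite{Source} are unaffected. However, a theory in which all activations are equally powerful needs a further hypothesis, such as a bound on the weights or a quantitative form of tameness.
\end{enumerate}

\subsection{Related Work}

\subsubsection{Optimal Rates for Standard Activations}
The square-root rate was discovered by Yarotsky \cite{Yar18} and developed in \cite{YZ,LSYZ,Siegel}. Its upper bound uses bit extraction \cite{BMM}, and its lower bound counts sign patterns \cite{Warren,GJ}. Our upper bound borrows the cache construction of \cite{Yar17}, the median trick of \cite{LSYZ,Siegel}, and the finite-difference gates of \cite{KL,Source}. Finer differences between particular activations are studied in \cite{TT}. Definable \emph{targets} are studied in \cite{KP}.

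\subsubsection{Superexpressive Activations}
Maiorov and Pinkus \cite{MP} built an analytic sigmoid for which a fixed size suffices, and elementary examples followed \cite{Yar21,ZSY}. None of these is definable. Recent work quantifies the precision and weight magnitude that very small networks require \cite{CWW,LSYZ26,MX}. We know of no earlier definable activation shown to improve on the exponent $d/(2s)$, and of no earlier construction of an activation with a prescribed optimal rate for unrestricted weights.

\subsubsection{Non-Effectivity in o-Minimal Geometry}
It is known that lacunary series make the finiteness bounds of $\Ran$ arbitrarily bad along a subsequence of degrees \cite{GKP,BN}. We take from this work the idea of hiding a complicated function in the tail of a series. The new difficulty is to control, at every scale and from both sides, the size at which a network can reach that tail. For this we adapt additive secret sharing (see \cite{Shamir} for the general notion), together with a familiar principle of query complexity: an algorithm that makes few queries rarely visits a small random part of its oracle \cite{BBBV}.

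\subsection{Organization of the Paper}
Section~\ref{s:prelim} fixes the model and Section~\ref{s:main} states the main results. Sections~\ref{s:impl1} and~\ref{s:impl2} give their consequences, Section~\ref{s:technique} explains the method, and Section~\ref{s:conclusion} concludes. Appendix~\ref{a:lower} constructs the activation and bounds its capacity. Appendix~\ref{a:upper} builds the approximating networks, and Appendix~\ref{a:final} completes the proofs.

\section{Preliminaries}\label{s:prelim}

We write $U\lesssim V$ for $U\le CV$, and $U\asymp V$ if also $V\lesssim U$. The $C^M$ norm is the largest supremum norm of the derivatives of order at most $M$.

\subsection{o-Minimality}
An expansion of the real field is \emph{o-minimal} if its definable subsets of $\RR$ are finite unions of points and intervals. We call a function \emph{definable} if its graph is definable in such an expansion. The structure $\Ran$ is generated by the analytic functions restricted to compact boxes, and is o-minimal. We use two standard facts. A definable function of one variable is $C^2$ off a finite set \cite{vdD}, and a definable family of sets has finite VC dimension \cite{Las}.

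\subsection{Deep Learning}

\begin{definition}[$\sigma$-Network]
Let $\sigma:\RR\to\RR$ be continuous. A \emph{$\sigma$-network} is a finite sequence of neurons, each applying $\sigma$ to an affine function of the inputs and of earlier neurons. Its output is an affine function of the inputs and neurons. Its \emph{size} is the number of neurons plus the number of edges, that is, of non-zero linear coefficients. It is a \emph{multilayer perceptron} (MLP) if its neurons form layers and edges join only consecutive layers.
\end{definition}

Weights and biases are arbitrary real numbers. After constant neurons are removed, size agrees up to a constant factor with the number of non-zero parameters used in \cite{Source}.

\subsection{Targets and Rates}
Let $s>0$ and $r=\lceil s\rceil-1$. The H\"older ball $\F$ consists of the $f\in C^r(\RR^d)$ whose derivatives of order at most $r$ are bounded by $1$, and whose derivatives of order $r$ are $(s-r)$-H\"older with constant $1$. All errors are measured on $[0,1]^d$. Let $N_\sigma(f,\eps)$ be the least size of a $\sigma$-network within uniform distance $\eps$ of $f$, and put
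\[
N_\sigma(\F,\eps)=\sup_{f\in\F}N_\sigma(f,\eps).
\]

\begin{definition}[Admissible Rate]
A function $R:[1,\infty)\to[1,\infty)$ is \emph{admissible} if it is non-decreasing and unbounded, and $R(m)/m^\gamma$ is non-increasing for some $\gamma\in(0,1/2)$.
\end{definition}

Multiplying the argument of an admissible rate by a constant changes its value by at most a constant factor. An \emph{analytic sigmoid} is a strictly increasing real-analytic bijection $\RR\to(-1,1)$. Our reference example is $\sigma_0(x)=x/\sqrt{1+x^2}$.

\section{Main Results}\label{s:main}

\subsection{Main Qualitative Result: Characterization of Sufficient Size Budgets}

\begin{theorem}[Unboundedness Is the Only Obstruction]\label{thm:qual}
For a non-decreasing $H:[1,\infty)\to[1,\infty)$, the following are equivalent.
\begin{enumerate}
\item[(i)] \textbf{Unboundedness:} $H(t)\to\infty$ as $t\to\infty$.
\item[(ii)] \textbf{One Class:} For some $d,s$ and some continuous definable $\sigma$, we have $N_\sigma(\F,\eps)=O(H(1/\eps))$.
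\item[(iii)] \textbf{All Classes:} Some analytic sigmoid $\sigma$, definable in $\Ran$, satisfies $N_\sigma(\F,\eps)\le H(1/\eps)$ for every $d,s$ and all $\eps<\eps_0(d,s)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{a:qual}.
\end{proof}

\subsection{Main Quantitative Result: Every Admissible Rate Is a Minimax Rate}

\begin{theorem}[Realization of Rates]\label{thm:main}
Let $R$ be admissible. There is an analytic sigmoid $\sigma_R$, definable in $\Ran$, with the following property. For all $d\ge1$ and $s>0$ there are $C,L,\eps_0>0$ such that, for every $0<\eps<\eps_0$:
\begin{enumerate}
\item[(i)] \textbf{Upper Bound at Bounded Depth:} Every $f\in\F$ is within uniform distance $\eps$ of a $\sigma_R$-MLP with at most $L$ layers and size at most $C\,R(\eps^{-d/s})$.
\item[(ii)] \textbf{Lower Bound at Every Depth:} Some $f\in\F$ has $L^1$ distance greater than $\eps$ from every $\sigma_R$-network of size at most $C^{-1}R(\eps^{-d/s})$.
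\end{enumerate}
In particular, $N_{\sigma_R}(\F,\eps)\asymp R(\eps^{-d/s})$. For any given $k$, the sigmoid $\sigma_R$ can be chosen arbitrarily close to $\sigma_0$ in $C^k(\RR)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{a:main}.
\end{proof}

The two parts give the same rate in every $L^p$ norm, $1\le p\le\infty$.

\begin{remark}[Scope]
As in \cite{Source}, we count real parameters and do not charge for their magnitude or precision. Our networks use enormous weights, and they do not reduce the number of bits needed to describe a function. The activation $\sigma_R$ comes from a recursive construction and is not given in closed form. The theorem describes the definable setting and is not a proposal for practical use.
\end{remark}

\section{Implication I: The Spectrum of Minimax Exponents}\label{s:impl1}

Fix $d$ and $s$. The \emph{minimax exponent} of an activation is
\[
\alpha(\sigma)=\limsup_{\eps\to0}\frac{\log N_\sigma(\F,\eps)}{\log(1/\eps)}.
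\]

\begin{corollary}[All Exponents]\label{cor:spectrum}
As $\sigma$ ranges over the continuous non-affine definable activations, $\alpha(\sigma)$ takes exactly the values in $[0,d/(2s)]$. Each value below $d/(2s)$ is attained, as a limit, by an analytic sigmoid definable in $\Ran$.
\end{corollary}

\begin{corollary}[No Best Activation]\label{cor:speedup}
Let $\rho$ be a continuous non-affine definable activation, and let $\Psi:[0,\infty)\to[1,\infty)$ be non-decreasing and unbounded. Some definable analytic sigmoid $\sigma$ satisfies
\[
N_\sigma(\F,\eps)\le\Psi\big(N_\rho(\F,\eps)\big)\qquad\text{for all sufficiently small }\eps.
\]
\end{corollary}

Both corollaries are proved in Appendix~\ref{a:qual}.

\section{Implication II: Brownian Paths and Boolean Functions}\label{s:impl2}

The prescribed rate also governs individual random targets.

\begin{corollary}[Brownian Paths]\label{cor:brown}
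Let $W$ be a standard Brownian motion. Almost surely, $N_{\sigma_R}(W,\eps)\asymp R(\eps^{-2})$ as $\eps\to0$.
\end{corollary}

A network \emph{computes} $y:\{0,1\}^d\to\{\pm1\}$ if its output has sign $y(x)$ at every $x\in\{0,1\}^d$.

\begin{corollary}[Boolean Functions]\label{cor:bool}
The size of $\sigma_R$-network needed to compute the hardest Boolean function of $d$ bits is $\Theta(d+R(2^d))$. The upper bound is attained at a depth independent of $d$.
\end{corollary}

Both corollaries are proved in Appendix~\ref{a:cors}. For $R(m)\asymp1+\log m$, every Boolean function has a network of size $O(d)$. By contrast, circuits with $N$ gates from a fixed semi-algebraic language, such as those of \cite{Source}, compute only $2^{\operatorname{poly}(N,d)}$ Boolean functions, even with real constants \cite{GJ}. Most Boolean functions therefore need $2^{\Omega(d)}$ such gates. So one scalar definable activation already gives an exponential separation of the kind asked about in \cite[Section 7.1]{Source}.

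\section{Explanation of the Proof Technique: Secret Sharing Inside an Activation}\label{s:technique}

Normalize $R(1)=1$, and define for $j\ge0$
\begin{equation}\label{eq:scales}
c_j=\max\{m:R(m)\le2^j\},\qquad b_j=\lceil 2^{-j}c_j\rceil+1,\qquad B_j=2^{b_j}.
\end{equation}
The maximum exists because admissible rates are continuous. Admissibility also gives
\begin{equation}\label{eq:growth}
c_0\ge1,\qquad c_{j+1}\ge2^{1/\gamma}c_j,\qquad R(m)\le2^j\iff m\le c_j.
\end{equation}
We want networks of size about $2^j$ to store about $c_j$ bits and no more.

Call $g:\RR\to\RR$ \emph{antiperiodic} if $g(\theta+\pi)=-g(\theta)$. The activation $\sigma=\sigma_R$ has the form
\begin{equation}\label{eq:sigma}
\sigma(x)=\sin\ph+\cos^4\!\ph\;h(4\ph),\qquad \ph=\arctan x,\qquad
h(\theta)=\sum_{j\ge0}\eta_j\,G_j(2^j\theta).
\end{equation}
Here $\sin\ph=\sigma_0(x)$, each $G_j$ is entire and antiperiodic, and the amplitudes $\eta_j>0$ decrease very fast.

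\subsection{Step 1: Gate $j$ Is Available for $O(2^j)$ Neurons}

The frequencies of $G_l(2^l\theta)$ are odd multiples of $2^l$. Averaging over $2^j$ equally spaced angles therefore removes the first $j$ terms of $h$:
\begin{equation}\label{eq:average}
2^{-j}\sum_{a=0}^{2^j-1}h\Big(\theta+\frac{2\pi a}{2^j}\Big)=\eta_j\,h_j(2^j\theta),
\qquad
h_j(\theta):=\sum_{l\ge j}\frac{\eta_l}{\eta_j}\,G_l(2^{l-j}\theta).
\end{equation}
The tail $h_j$ is very close to $G_j$. Thus $2^j$ values of the activation act as shares of one value of $G_j$.

We make $G_j$ encode the extraction of a bit field from a $b_j$-bit word. Write $B=B_j$. For integers $0\le w,p,\ell<B$, put
\begin{equation}\label{eq:T}
T_j(w+Bp+B^2\ell)=\lfloor w/2^p\rfloor\bmod 2^\ell.
\end{equation}
Extend $T_j$ continuously to $\RR$ as follows. It is constant within distance $\frac12-\frac1B$ of each of these integers, affine between consecutive plateaus, and constant on each side of $[0,B^3-1]$.

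An \emph{elementary circuit} has gates for affine maps, binary products, ReLU, reciprocals of positive numbers, and $\sigma$. Its size counts gates and wires. At bounded depth, such circuits compile into $\sigma$-MLPs with constant overhead (Lemma~\ref{lem:emulate}).

\begin{proposition}[Gate Access]\label{prop:gate}
For each $j\ge1$, an elementary circuit of size $O(2^j)$ and depth $O(1)$ computes a function $\widehat T_j$ with $\sup_{\RR}|\widehat T_j-T_j|\le B_j^{-10}$.
\end{proposition}
\begin{proof}
See Appendix~\ref{a:gate}.
\end{proof}

A network of size $O(2^j)$ can hold $2^j$ words, select one of them, and apply this gate. It therefore has access to a table of $2^jb_j\ge c_j$ bits.

\subsection{Step 2: Large Weights Give No Discount}

Let $A\ge2$ be a constant, depending only on $\gamma$, which is fixed in Lemma~\ref{lem:count}. For $n\ge1$, let $\mathcal X_n$ be the finite family of grids
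\[
X=\{0,\dots,k-1\}^d\qquad\text{with}\qquad k\ge2,\quad d\ge1,\quad Ac_n\le|X|\le2^nAc_n.
\]
A network $\Phi$ \emph{fits} a labelling $y\in\{\pm1\}^X$ if $y_x\Phi(x)>0$ for at least $\frac78|X|$ points $x$.

\begin{proposition}[Capacity Bound]\label{prop:capacity}
For every $n\ge1$ and $X\in\mathcal X_n$, the $\sigma$-networks of size at most $2^{n-5}$ together fit at most a fraction $e^{-|X|/16}$ of the labellings of $X$.
\end{proposition}
\begin{proof}
See Appendix~\ref{a:capacity}.
\end{proof}

The smallness of the tail of $h$ does not prove this, since a network can amplify any tail. Instead we redistribute the shares. After a tiny change to the functions $G_j$, the same $h$ can be written so that each high level $j$ is present only on a random set of angles of measure about $2^{-j}$. A network of size $2^{n-5}$ then meets that level $O(2^{n-j})$ times on average. On most inputs it never meets a level above $n$.

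\subsection{Key Technical Detail: Stability Uniformly in the Weights}

It remains to show that the tiny change to the $G_j$ creates no new labellings, although the weights are unbounded. A labelling that is realized with strict signs survives small changes of the gates. There are finitely many labellings, so we may choose gates, in a small open set of trigonometric polynomials, that realize as many as possible. Near such a choice no new labelling can appear.

This argument takes place in a finite-dimensional space, where sign patterns can be counted. It extends to all smooth perturbations because a computation on a grid reads each gate at boundedly many points, where the perturbation can be interpolated.

\section{Conclusion}\label{s:conclusion}

For H\"older approximation, definability forces the network size to be unbounded, and non-affineness keeps it below $\eps^{-d/(2s)-o(1)}$. Every admissible rate between these limits is optimal for some analytic sigmoid in $\Ran$. All of these rates occur arbitrarily close to a single algebraic sigmoid.

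\subsection{Future Work}
Our theorem does not cover rates just below the square root, such as $R(m)=\sqrt m/\log m$. It also leaves open the exponent of the logistic sigmoid. More generally, it would be interesting to know whether every non-affine definable activation that satisfies an algebraic differential equation has exponent $d/(2s)$.

\appendix

\section{Construction of the Activation and Proof of Proposition~\ref{prop:capacity}}\label{a:lower}

In this appendix, implicit constants depend only on $\gamma$. We choose first $A$, then the gates $G_j$, and last the amplitudes $\eta_j$. For $j\ge0$ and $n\ge1$, put
\[
D_j=B_j^{20},\qquad \tau_j=\tfrac13B_j^{-10},\qquad
j_0=j_0(n)=\lceil(1-2\gamma)n\rceil,\qquad
\beta_n=2^n\sum_{j\le n}2^{-j}b_j.
\]
Let $M_n$ be the least odd integer that is at least $Ac_n^2$. Note that $1\le j_0\le n$ and $j_0(n)\to\infty$. The sequence $b_j$ is non-decreasing, and $2\le b_j\le3\cdot2^{-j}c_j$. From \eqref{eq:growth} we obtain
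\begin{equation}\label{eq:estimates}
4^n\le c_n^{2\gamma},\qquad b_{j_0-1}\le3\cdot4^{-n}c_n,\qquad \beta_n\lesssim2^{-n}c_n.
\end{equation}
The second bound uses $n-(j_0-1)\ge2\gamma n$. The third holds because $4^{-j}c_j$ grows geometrically.

Let $\mathcal T_M$ be the space of antiperiodic real trigonometric polynomials of degree at most $M$, and set
\[
Z_n=\prod_{j=0}^n\mathcal T_{\max\{D_j,M_n\}}.
\]

\subsection{Surrogate Networks}

Fix $n\ge1$ and a tuple $g=(g_0,\dots,g_n)$ of continuous antiperiodic functions. A \emph{surrogate network} is a network of size at most $2^n$ with additional real parameters $(u_j,v_j,w_j)_{j\le n}$, shared by all its neurons. A neuron with pre-activation $t$ sets $\ph=\arctan t$ and $\theta=4\ph$, and forms
\[
L_j=u_j\cos(2^j\theta)+v_j\sin(2^j\theta),\qquad 0\le j\le n.
\]
The neuron is \emph{valid} if all $L_j$ are non-zero and at least one is negative. In that case its \emph{level} $J$ is the least $j$ with $L_j<0$, its \emph{price} is $b_J$, and its value is
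\begin{equation}\label{eq:surrogate}
\sin\ph+\cos^4\!\ph\sum_{j=0}^{\max\{J,\,j_0-1\}}w_j\,g_j(2^j\theta).
\end{equation}
The \emph{outcome} at an input is the sign of the output, provided that all neurons are valid and their total price is at most $\beta_n$. Otherwise the outcome is $0$.

For $X\in\mathcal X_n$, let $P_n(g,X)$ be the set of $y\in\{\pm1\}^X$ that agree with the outcomes of some surrogate network on at least $\frac34|X|$ points.

\begin{lemma}[Counting]\label{lem:count}
If $A$ is large enough in terms of $\gamma$, then
$|P_n(g,X)|\le2^{|X|}e^{-|X|/16}$ for all $n\ge1$, $g\in Z_n$ and $X\in\mathcal X_n$.
\end{lemma}

\begin{proof}
We use Warren's bound: $N$ real polynomials of degree at most $\Delta\ge1$ in $p$ variables take at most $(22\Delta N)^p$ sign vectors in $\{-1,0,1\}^N$ \cite{Warren,GJ}.

Fix the graph of the network, with $k\le2^n$ neurons. Its weights, biases and shared parameters form a vector $\xi$ of dimension $p\lesssim2^n$. Fix also $x\in X$ and a list of levels $(J_1,\dots,J_k)$ of total price at most $\beta_n$. Consider the \emph{forced} computation, in which neuron $i$ uses \eqref{eq:surrogate} with $J=J_i$ regardless of the signs of its $L_j$. The true computation is valid with these levels exactly when the $L_j$ of the forced computation have the corresponding signs. Hence all outcomes are determined by the signs of the $L_j$ and of the outputs in the forced computations.

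\smallskip\noindent\emph{Degrees.}
The value of neuron $i$ and its $L_j$ are polynomials in $(\sin\ph,\cos\ph)$, with coefficients affine in $\xi$, of degree at most
\[
E_i=4+2^{n+2}\max\{M_n,D_{J_i},D_{j_0-1}\}.
\]
Put $\Delta_0=1$ and $\Delta_i=(E_i+2)\Delta_{i-1}$. We introduce positive radicals $q_1,\dots,q_k$, giving $q_i$ weight $\Delta_{i-1}$ and each coordinate of $\xi$ weight $1$. We claim that the inputs and the first $i$ neurons can be written over a common positive denominator $Q_i$, where $Q_i$ and all numerators are polynomials in $\xi,q_1,\dots,q_i$ of weighted degree less than $\Delta_i$.

This holds with $Q_0=1$. Given the claim for $i-1$, the next pre-activation is $P/Q_{i-1}$, with $P$ of weighted degree at most $\Delta_{i-1}$. Set $q_i=(P^2+Q_{i-1}^2)^{1/2}$. Then $\sin\ph=P/q_i$ and $\cos\ph=Q_{i-1}/q_i$. Over the denominator $Q_i=Q_{i-1}q_i^{E_i}$, all weighted degrees are at most $(E_i+1)\Delta_{i-1}<\Delta_i$. This proves the claim. Every sign we need is therefore the sign of a polynomial of weighted degree at most $\Delta_k$.

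\smallskip\noindent\emph{Removing the radicals.}
Substituting for $q_k^2$ turns such a polynomial into $F_0+F_1q_k$, with $F_0,F_1$ free of $q_k$, and does not raise its weighted degree. Its sign is determined by the signs of $F_0$, $F_1$ and $F_0^2-F_1^2q_k^2$. After the same substitution, these three polynomials are free of $q_k$ and have at most twice the weighted degree. Repeating this step leaves at most $3^k$ polynomials in $\xi$ alone, of degree at most $2^k\Delta_k$.

\smallskip\noindent\emph{The count.}
Over all inputs and lists of levels, we obtain
$N\le|X|\,(n+1)^k\,(k(n+1)+1)\,3^k$ polynomials. Let $\Delta$ be the largest of the above degree bounds. Since $\sum_ib_{J_i}\le\beta_n$, $|X|\le M_n$ and $n\lesssim\log M_n$,
\[
\log(22\Delta N)\lesssim2^n\log M_n+2^nb_{j_0-1}+\beta_n.
\]
The number of graphs is $\exp(O(2^n\log M_n))$. By Warren's bound and \eqref{eq:estimates}, the logarithm of the number of outcome vectors is at most a constant times
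\[
4^n\log M_n+4^nb_{j_0-1}+2^n\beta_n\lesssim c_n\log A.
\]
For large $A$, this logarithm is at most $Ac_n/16\le|X|/16$. By Hoeffding's inequality, a uniformly random $y$ agrees with a fixed outcome vector on at least $\frac34|X|$ points with probability at most $e^{-|X|/8}$. A union bound finishes the proof.
\end{proof}

We fix such an $A$ from now on.

\subsection{Interpolation at Arbitrary Nodes}

\begin{lemma}\label{lem:interp}
For each odd $M\ge3$ there is a constant $C_M$ with the following property. For every smooth antiperiodic $e$ and every set of at most $M$ real nodes, some $\tilde e\in\mathcal T_M$ agrees with $e$ at the nodes and satisfies $\|\tilde e\|_\infty\le C_M\|e\|_{C^M}$.
\end{lemma}

\begin{proof}
By antiperiodicity, the nodes matter only modulo $\pi$. They miss an open arc of $\RR/\pi\ZZ$ of length $\pi/M$. After a translation, we may assume that they satisfy $|\theta|\le\frac\pi2-\frac\pi{2M}$. On this interval write $e(\theta)=\cos^M\!\theta\,F(\tan\theta)$. The $C^M$ norm of $F$ is at most $\|e\|_{C^M}$ times a constant depending on $M$.

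Let $P$ be the Lagrange interpolant of $F$ at the tangents of the nodes. A divided difference of order $i$ is bounded by $\|F^{(i)}\|_\infty/i!$, however close the nodes are. Newton's formula therefore bounds the coefficients of $P$ by $\|e\|_{C^M}$ times a constant depending on $M$. The function $\tilde e(\theta)=\cos^M\!\theta\,P(\tan\theta)$ is a homogeneous polynomial of odd degree $M$ in $(\cos\theta,\sin\theta)$, so it belongs to $\mathcal T_M$.
\end{proof}

\subsection{Choice of the Gates}

We first encode $T_j$ in a trigonometric polynomial. For $j\ge1$ and $B=B_j$, let
\[
\vartheta_j(z)=2^{j+3}\arctan\big(2^{-j-4}B^{-3}z\big),\qquad 0\le z\le B^3.
\]
This map takes values in $[0,\frac12]$ and has derivative at least $B^{-3}/4$. The function $T_j$ takes values in $[0,B]$ and is $(B^2/2)$-Lipschitz. So $T_j\circ\vartheta_j^{-1}$ extends, by linear interpolation, to a $2B^5$-Lipschitz antiperiodic function.

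Jackson's theorem approximates a $2\pi$-periodic $\Lambda$-Lipschitz function within $6\Lambda/D$ by a trigonometric polynomial of degree $D$ \cite{DL}. We apply it with $D=D_j$ and take the antiperiodic part of the result. As $B\ge4$, this gives $\Gamma_j\in\mathcal T_{D_j}$ with
\begin{equation}\label{eq:Gamma}
|\Gamma_j(\vartheta_j(z))-T_j(z)|\le\tau_j,\qquad 0\le z\le B_j^3.
\end{equation}

\begin{lemma}[Stable Gates]\label{lem:stable}
There are real entire antiperiodic functions $G_0,G_1,\dots$, numbers $\delta_n>0$, and sets $P_n^*(X)\subseteq\{\pm1\}^X$ such that, for all $n\ge1$ and $X\in\mathcal X_n$:
\begin{enumerate}
\item[(i)] $\|G_n-\Gamma_n\|_\infty\le\tau_n$;
\item[(ii)] $|P_n^*(X)|\le2^{|X|}e^{-|X|/16}$;
\item[(iii)] $P_n(g,X)\subseteq P_n^*(X)$ for every tuple $g$ of smooth antiperiodic functions with $\max_{j\le n}\|g_j-G_j\|_{C^{M_n}}\le\delta_n$.
\end{enumerate}
\end{lemma}

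\begin{proof}
We work in the Banach space of real antiperiodic functions with finite norm $\|e\|_*=\sum_{k\in\ZZ}|\hat e(k)|\exp(k^2)$. Its elements are entire. The norm $\|\cdot\|_*$ dominates the supremum norm, and dominates each $C^M$ norm up to a constant.

We construct tuples $G^{(n)}$ and radii $t_n$, starting from $G^{(0)}=(0)$ and $t_0=1$. For $n\ge1$, let
\[
U_n=\Big\{g\in Z_n:\ \|g_j-G^{(n-1)}_j\|_*<\tfrac12t_{n-1}\text{ for }j<n,\quad \|g_n-\Gamma_n\|_*<\tfrac12\tau_n\Big\}.
\]
This set is open in $Z_n$ and contains $(G^{(n-1)},\Gamma_n)$. Choose $G^{(n)}\in U_n$ to maximize the bounded integer $\sum_{X\in\mathcal X_n}|P_n(g,X)|$. Put $P_n^*(X)=P_n(G^{(n)},X)$. Lemma~\ref{lem:count} gives (ii).

\smallskip\noindent\emph{Stability in $Z_n$.}
For each $X$ and each $y\in P_n^*(X)$, fix one surrogate network witnessing this membership. At the inputs where its outcome agrees with $y$, all $L_j$ and the output are non-zero. By induction over the neurons, a small enough uniform change of the gates preserves these signs, and hence the levels and prices. There are finitely many witnesses. So $P_n(g,X)\supseteq P_n^*(X)$ for all $X$ and all $g$ in some neighbourhood $V_n\subseteq U_n$ of $G^{(n)}$. By maximality, equality holds on $V_n$.

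\smallskip\noindent\emph{Stability among smooth tuples.}
Since $Z_n$ is finite-dimensional, we can choose $\delta_n$ so that $V_n$ contains every tuple of $Z_n$ within uniform distance $2C_{M_n}\delta_n$ of $G^{(n)}$. Let $g$ be a smooth antiperiodic tuple within $C^{M_n}$ distance $2\delta_n$ of $G^{(n)}$, and let $y\in P_n(g,X)$. Fix a witness for $y$. On the inputs where its outcome agrees with $y$, it evaluates each $g_j$ at no more than
\[
2^n|X|\le4^nAc_n\le M_n
\]
points. Apply Lemma~\ref{lem:interp} to $g_j-G_j^{(n)}$ at these points. We obtain a tuple $\tilde g\in V_n$ that agrees with $g$ wherever these computations evaluate it. The computations are unchanged when $g$ is replaced by $\tilde g$. Hence $y\in P_n(\tilde g,X)=P_n^*(X)$.

\smallskip\noindent\emph{The limit.}
Choose $0<t_n\le\frac12\min\{t_{n-1},\tau_n\}$ so that $\|e\|_*\le t_n$ implies $\|e\|_{C^{M_n}}\le\delta_n$. For each $j$, the sequence $(G_j^{(n)})_{n\ge j}$ converges to some $G_j$, and
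\[
\|G_j-G_j^{(n)}\|_*\le\sum_{l\ge n}\tfrac12t_l\le t_n.
\]
The triangle inequality now gives (i) and (iii).
\end{proof}

\subsection{Choice of the Amplitudes}\label{a:amplitudes}

For each $n\ge1$, fix a smooth odd function $\zeta_n$ with $\zeta_n(t)=1$ for $t\ge2^{-n-1}/(n+1)$. Given angles $\alpha_0,\dots,\alpha_n$, put
\[
\chi_j(\theta)=\zeta_n(\cos(\theta-\alpha_j)),\qquad
j^+=\max\{j+1,j_0\},\qquad
\mu_j(\theta)=\chi_j(\theta)\prod_{j<i<j^+}\big(1+\chi_i(2^{i-j}\theta)\big).
\]
Both $\chi_j$ and $\mu_j$ are smooth and antiperiodic. By the Leibniz rule, there is a $K_n\ge1$, independent of the angles, such that $\|\mu_je\|_{C^{M_n}}\le K_n\|e\|_{C^{M_n}}$ for all $j\le n$ and all $e$.

For $l\ge1$, choose the ratio $\lambda_l=\eta_l/\eta_{l-1}\in(0,1]$ so small that
\begin{align}
\lambda_l\sup_{z\in\mathbb C,\,|z|\le l}|G_l(2^lz)|&\le2^{-l},\label{eq:amp1}\\
\lambda_l\|G_l\|_\infty&\le2^{-l}\tau_l,\label{eq:amp2}\\
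\lambda_l\|G_l(2^l\,\cdot)\|_{C^{M_n}}&\le2^{-l}\delta_n/K_n\qquad\text{for every $n$ with }j_0(n)\le l.\label{eq:amp3}
\end{align}
There are finitely many conditions on each $\lambda_l$, because $j_0(n)\to\infty$.

For $l>j$ we have $\eta_l/\eta_j\le\lambda_l$. So \eqref{eq:amp1} makes every tail $h_j$ in \eqref{eq:average} entire, and \eqref{eq:amp2} gives
\begin{equation}\label{eq:tail}
\|h_j-G_j\|_\infty\le\tau_j.
\end{equation}
The factor $\eta_0>0$ in $h=\eta_0h_0$ is still free. Define $\sigma$ by \eqref{eq:sigma}. It is real-analytic and has limits $\pm1$ at $\pm\infty$. Moreover,
\[
\frac{d\sigma}{d\ph}=\cos\ph\,\Big(1-4\cos^2\!\ph\,\sin\ph\;h(4\ph)+4\cos^3\!\ph\;h'(4\ph)\Big),
\]
which is positive when $\eta_0$ is small. All derivatives of $\arctan$ are bounded, so $\|\sigma-\sigma_0\|_{C^k(\RR)}\to0$ as $\eta_0\to0$. Finally, the graph of $\sigma$ is
\[
\big\{(x,y):\ \exists\,\ph\in(-\tfrac\pi2,\tfrac\pi2)\ \text{ with }\ x\cos\ph=\sin\ph,\ \ y=\sin\ph+\cos^4\!\ph\;h(4\ph)\big\}.
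\]
This description uses analytic functions only on a compact interval. Hence $\sigma$ is definable in $\Ran$.

\subsection{Proof of Proposition~\ref{prop:capacity}}\label{a:capacity}

\emph{Redistributing the shares.}
Fix $n$ and angles $\alpha_0,\dots,\alpha_n$. For $j\le n$, define
\[
g_j(\theta)=G_j(\theta)-\mu_j(\theta)\,\frac{\eta_{j^+}}{\eta_j}\,h_{j^+}\big(2^{j^+-j}\theta\big).
\]
The last factor is $\pi$-periodic, so $g_j$ is smooth and antiperiodic. By \eqref{eq:amp3},
\begin{equation}\label{eq:close}
\|g_j-G_j\|_{C^{M_n}}\le K_n\sum_{l\ge j^+}\lambda_l\|G_l(2^l\,\cdot)\|_{C^{M_n}}\le\delta_n.
\end{equation}
Let $\omega_j(\theta)=\prod_{i<j}(1+\chi_i(2^i\theta))$. We claim that
\begin{equation}\label{eq:reshare}
h(\theta)=\sum_{j<j_0}\eta_jg_j(2^j\theta)+\sum_{j=j_0}^n\eta_j\omega_j(\theta)g_j(2^j\theta)+\eta_{n+1}\omega_{n+1}(\theta)h_{n+1}(2^{n+1}\theta).
\end{equation}
Indeed, the sum $\sum_{j<j_0}\mu_j(2^j\theta)$ telescopes to $\omega_{j_0}(\theta)-1$. This gives
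\[
h(\theta)=\sum_{j<j_0}\eta_jg_j(2^j\theta)+\eta_{j_0}\omega_{j_0}(\theta)h_{j_0}(2^{j_0}\theta).
\]
For $j_0\le j\le n$ we have $\mu_j=\chi_j$, and so
\[
\eta_jh_j(\theta)=\eta_jg_j(\theta)+(1+\chi_j(\theta))\,\eta_{j+1}h_{j+1}(2\theta).
\]
Substituting this for $j=j_0,\dots,n$ in turn proves \eqref{eq:reshare}.

Now choose the shared parameters
\[
(u_j,v_j)=(\cos\alpha_j,\sin\alpha_j),\qquad
w_j=\begin{cases}\eta_j,&j<j_0,\\2^j\eta_j,&j\ge j_0.\end{cases}
\]
Then $L_j=\cos(2^j\theta-\alpha_j)$. Call an angle $\theta$ \emph{clean} if $|L_j|\ge2^{-n-1}/(n+1)$ for all $j\le n$ and some $L_j$ is negative. At a clean angle of level $J$, we have $\omega_j(\theta)=2^j$ for $j\le J$, and $\omega_j(\theta)=0$ for $J<j\le n+1$. By \eqref{eq:reshare}, a surrogate neuron at a clean angle is valid and returns exactly the value of $\sigma$.

\smallskip\noindent\emph{Choosing the angles.}
Let $\Phi$ be a $\sigma$-network of size at most $2^{n-5}$ that fits $y\in\{\pm1\}^X$. On each input, its neurons evaluate $h$ at no more than $2^{n-5}$ angles, and these do not depend on the $\alpha_j$.

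Choose the $\alpha_j$ independently and uniformly in $[0,2\pi)$. For a fixed $\theta$, the signs of the $L_j$ are independent and fair, and $\Pr(|L_j|<t)\le t$. So $\theta$ fails to be clean with probability at most $2^{-n-1}+2^{-n-1}=2^{-n}$. Its expected price is at most $\sum_{j\le n}2^{-j}b_j=2^{-n}\beta_n$, where an angle that is not clean is given price $0$.

On a fixed input, therefore, some angle fails to be clean with probability at most $\frac1{32}$. By Markov's inequality, the total price exceeds $\beta_n$ with probability at most $\frac1{32}$. Hence there is a choice of the $\alpha_j$ for which neither event occurs on at least $\frac{15}{16}|X|$ inputs.

On those inputs, the surrogate network with the weights of $\Phi$ reproduces $\Phi$ neuron by neuron. Its outcomes agree with $y$ on at least $(\frac78-\frac1{16})|X|\ge\frac34|X|$ points. Thus $y\in P_n(g,X)$, and \eqref{eq:close} with Lemma~\ref{lem:stable}(iii) gives $y\in P_n^*(X)$. This set does not depend on $\Phi$, so Lemma~\ref{lem:stable}(ii) completes the proof.\qed

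\section{Proofs of the Upper Bounds}\label{a:upper}

\subsection{Gate Emulation and Proof of Proposition~\ref{prop:gate}}\label{a:gate}

\begin{lemma}\label{lem:emulate}
An elementary circuit of size $S$ and depth $L$, defined on a compact set, is the uniform limit there of $\sigma$-MLPs of size $O(LS)$ and depth $O(L)$.
\end{lemma}

\begin{proof}
Choose $a$ with $\sigma''(a)\ne0$. From \eqref{eq:sigma}, $\sigma(x)=1-\frac12x^{-2}+O(x^{-4})$ as $x\to+\infty$. Hence, locally uniformly as $t\downarrow0$,
\begin{gather*}
\frac{\sigma(tx)-\sigma(0)}{t\sigma'(0)}\to x,\qquad
\frac{\sigma(a+tx)-2\sigma(a)+\sigma(a-tx)}{t^2\sigma''(a)}\to x^2,\\
x\,\sigma(x/t)\to|x|,\qquad
2t^{-2}x\,\big(1-\sigma(x/t)\big)\to\frac1x\quad(x>0).
\end{gather*}
Products follow from squares by polarization, and ReLU follows from $|x|$. So each non-affine gate is a locally uniform limit, on its open domain, of networks of bounded size. An affine gate is emulated by one approximate identity neuron, so each wire costs $O(1)$ edges. At most $O(L)$ further identity neurons per edge make the network layered. Locally uniform convergence of continuous functions is preserved under composition, which proves the claim.
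\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gate}]
Clamp the input $z$ to $[0,B_j^3]$ with two ReLU gates. This does not change $T_j(z)$. Put $t=2^{-j-4}B_j^{-3}z$ and $\ph_*=2\arctan t$. The circuit computes
\[
\cos\ph_*=\frac{1-t^2}{1+t^2},\qquad \sin\ph_*=\frac{2t}{1+t^2}.
\]
For $0\le a<2^j$, let $\ph_a=\ph_*-\frac\pi4+\frac{\pi a}{2^{j+1}}$, which lies in $(-\frac\pi2,\frac\pi2)$. Its sine and cosine are linear in those of $\ph_*$. Therefore $O(1)$ further gates compute
\[
h(4\ph_a)=\frac{\sigma(\sin\ph_a/\cos\ph_a)-\sin\ph_a}{\cos^4\ph_a}.
\]
By \eqref{eq:average} and $j\ge1$, the average of these values divided by $\eta_j$ equals $h_j(\vartheta_j(z))$. We take this as $\widehat T_j(z)$. By \eqref{eq:tail}, Lemma~\ref{lem:stable}(i) and \eqref{eq:Gamma}, its error is at most $3\tau_j=B_j^{-10}$.
\end{proof}

\subsection{Rounding and Table Lookup}

\begin{lemma}\label{lem:lookup}
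Let $j\ge1$, $b=b_j$ and $B=B_j$. Each of the following is computed within $B^{-10}$ by an elementary circuit of depth $O(1)$ that is defined on all of $\RR$.
\begin{enumerate}
\item[(i)] \textbf{Rounding:} $u\mapsto\lfloor u\rfloor$, for $0\le u<B$ with $\dist(u,\ZZ)\ge1/B$. The size is $O(2^j)$.
\item[(ii)] \textbf{Lookup:} $u\mapsto t_a$, for $|u-a|\le B^{-2}/4$, where $t_0,\dots,t_{N-1}$ is any given table of $\ell$-bit integers and $1\le\ell\le b$. The size is $O(2^j+N\ell/b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), use $\widehat T_j(u-\frac12+B^2b)$.

For (ii), let $\nu=\lfloor b/\ell\rfloor$. Pad the table with zeros and pack it into $\lceil N/\nu\rceil\le1+2N\ell/b$ words
\[
w_i=\sum_{e<\nu}2^{\ell e}\,t_{\nu i+e}<B.
\]
Let $F$ be a continuous piecewise affine function, with two breakpoints per word, such that
\[
F(u)=w_i+B\ell(u-\nu i)+B^2\ell\qquad\text{on }\big[\nu i-\tfrac14,\ \nu(i+1)-\tfrac34\big].
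\]
One layer of $O(1+N\ell/b)$ ReLU gates computes $F$. If $|u-a|\le B^{-2}/4$, then $F(u)$ is within $\frac14$ of the integer $F(a)$, and so lies on its plateau. By \eqref{eq:T}, $T_j(F(a))=t_a$. Thus $\widehat T_j\circ F$ is the required circuit.
\end{proof}

\subsection{Compiling a Two-Scale Code}

\begin{definition}[Short Code]
Fix $d$, $r$ and $C_0$. A function $f:\RR^d\to\RR$ has an \emph{$(m,\eps)$-code} if there are positive integers $K,K'$ and a set $\mathcal N$ with the following properties.
\begin{enumerate}
\item[(i)] $K^d\le C_0\,m/\log m$ and $K'\le(\log m)^{C_0}$.
\item[(ii)] $\mathcal N$ consists of at most $\sqrt m$ functions $[0,1)^d\to[-m,m]$, each constant on the cells of the grid of mesh $1/K'$.
\item[(iii)] Put $z_t=\frac{t}{(2d+1)KK'}(1,\dots,1)$. For all $t\in\{0,\dots,2d\}$ and $a\in\{0,\dots,K\}^d$, there are $\psi\in\mathcal N$ and a polynomial $P$ of degree at most $r$, with coefficients in $[-m,m]$, such that
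\[
\Big|f\Big(\frac{a+y}K-z_t\Big)-P(y)-\psi(y)\Big|\le\eps\qquad\text{for all }y\in[0,1)^d.
\]
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:code}
Let $m$ be large and $\eps\ge m^{-C_0}$. If $f$ has an $(m,\eps)$-code, then it is within uniform distance $3\eps$ on $[0,1]^d$ of a $\sigma$-MLP of size $O(R(m))$ and depth $O(1)$. The constants depend only on $d$, $r$ and $C_0$.
\end{lemma}

\begin{proof}
Let $j\ge1$ be least with $c_j\ge m$. By \eqref{eq:growth}, $2^j\le2R(m)$ and $b_j\ge c_j^{1-\gamma}\ge\sqrt m$. So $B=B_j$ eventually exceeds any fixed power of $m$. By Lemma~\ref{lem:lookup}, a table with $O(\log m)$ bits per entry and $O(m)$ bits in total can be read with size $O(2^j)$.

Fix $t$ and put $x'=x+z_t$. Call $t$ \emph{good} for $x$ if $\dist(KK'x_i',\ZZ)\ge1/(4d+2)$ for every $i$. In that case also $\dist(Kx_i',\ZZ)\ge1/((4d+2)K')\ge1/B$. Lemma~\ref{lem:lookup}(i) therefore supplies
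\[
a=\lfloor Kx'\rfloor,\qquad a'=\lfloor KK'x'\rfloor-K'a,\qquad y=Kx'-a,
\]
each within $(K'+1)B^{-10}$. Here $a'$ indexes the fine cell containing $y$.

Round all polynomial coefficients, and all values of functions in $\mathcal N$, to multiples of $\eps/m$. Each is then described by $O(\log m)$ bits. We use the following tables:
\begin{itemize}
\item for each monomial, one table giving its coefficient in $P$ as a function of $a$;
\item one table giving the index of $\psi$ as a function of $a$;
\item one table giving $\psi(y)$ as a function of this index and of $a'$.
\end{itemize}
They have $(K+1)^d$ or at most $\sqrt m\,(K')^d$ entries, so each holds $O(m)$ bits. Every address is an affine function of $O(1)$ previously computed integers, with coefficients at most $m^{O(1)}$. It is therefore accurate to within $B^{-2}/4$, as the lookup requires.

Another $O(1)$ gates evaluate $P(y)+\psi(y)$. If $t$ is good for $x$, the result differs from $f(x)$ by at most $\eps+O(\eps/m)+m^{O(1)}B^{-10}\le2\eps$.

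As $t$ varies, the numbers $KK'x_i'$ are equally spaced modulo $1$. So each coordinate spoils at most one $t$, and at least $d+1$ of the $2d+1$ values of $t$ are good. The median of the $2d+1$ results is thus within $2\eps$ of $f(x)$ for every $x\in[0,1]^d$. A fixed sorting network computes this median with ReLU gates. The whole circuit has size $O(2^j)$ and bounded depth, and Lemma~\ref{lem:emulate} finishes the proof.
\end{proof}

\section{Proofs of the Main Results and Their Implications}\label{a:final}

\subsection{Proof of Theorem~\ref{thm:main}}\label{a:main}

The qualitative properties of $\sigma_R=\sigma$ were verified in Appendix~\ref{a:amplitudes}. Below, constants may depend on $d$, $s$ and $\gamma$.

\smallskip\noindent\emph{Upper bound.}
Let $m=\eps^{-d/s}$ and $r=\lceil s\rceil-1$. For $f\in\F$, $x_0\in\RR^d$ and $K\ge1$, Taylor's theorem gives
\[
f(x_0+y/K)=P(y)+K^{-s}e(y),\qquad y\in[0,1]^d.
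\]
Here $P$ has degree at most $r$ and coefficients in $[-1,1]$, and $e$ lies in a fixed bounded subset of the $s$-H\"older space on the cube. By \cite{KT}, this subset has a uniform $\delta$-net of cardinality $\exp(O(\delta^{-d/s}))$.

Take $\delta=(\kappa\log m)^{-s/d}$, with the constant $\kappa>0$ so small that the net has at most $\sqrt m$ elements. Put
\[
K=\big\lceil(m/(\kappa\log m))^{1/d}\big\rceil,\qquad K'=\big\lceil\delta^{-1/\min\{s,1\}}\big\rceil,
\]
so that $K^{-s}\delta\le\eps$. Replace each net element by a step function of mesh $1/K'$, at a cost of $O(\delta)$, and multiply it by $K^{-s}$. This gives an $(m,C_1\eps)$-code for $f$, for suitable constants $C_0,C_1\ge1$. Lemma~\ref{lem:code} and a constant rescaling of $\eps$ prove (i).

\smallskip\noindent\emph{Lower bound.}
Fix a smooth $\psi\ge0$ supported in $(0,1)^d$ and equal to a constant $\kappa_0>0$ on $[\frac14,\frac34]^d$. After scaling $\psi$ down, all the functions
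\begin{equation}\label{eq:bumps}
f_y(x)=k^{-s}\sum_{a\in X}y_a\,\psi(kx-a),\qquad X=\{0,\dots,k-1\}^d,\quad y\in\{\pm1\}^X,
\end{equation}
belong to $\F$, for every $k$.

For $n\ge d$, take $k=\lceil(Ac_n)^{1/d}\rceil$, so that $X\in\mathcal X_n$. By Proposition~\ref{prop:capacity}, some $y$ is fitted by no network of size at most $2^{n-5}$. Suppose that a network $\Phi$ satisfies
\[
\|\Phi-f_y\|_{L^1}\le2^{-d-3}\kappa_0k^{-s}.
\]
Averaging over $u\in[\frac14,\frac34]^d$, we find a $u$ with
\[
\frac1{|X|}\sum_{a\in X}\Big|\Phi\Big(\frac{a+u}k\Big)-\kappa_0k^{-s}y_a\Big|\le\frac{\kappa_0k^{-s}}8.
\]
So the network $a\mapsto\Phi((a+u)/k)$ fits $y$. It has the same size as $\Phi$, and this size therefore exceeds $2^{n-5}$.

The argument applies to error $\eps$ whenever $c_n\le\kappa_1\eps^{-d/s}$, for a suitable constant $\kappa_1>0$. For small $\eps$, let $n\ge d$ be the largest such index. Then \eqref{eq:growth} gives
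\[
2^{n+1}\ge R(\kappa_1\eps^{-d/s})\gtrsim R(\eps^{-d/s}),
\]
which proves (ii).\qed

\subsection{Proofs of Theorem~\ref{thm:qual} and of Implication I}\label{a:qual}

\begin{proof}[Proof of Theorem~\ref{thm:qual}]
Clearly (iii) implies (ii).

Suppose that (ii) holds with $H$ bounded. Then finitely many graphs suffice for all targets and all accuracies. The positivity sets of the corresponding networks form a definable family, which has finite VC dimension. But accurate approximations of the functions \eqref{eq:bumps} shatter $k^d$ points for every $k$. This contradiction shows that (ii) implies (i).

Assume (i). Put
\[
H_1(t)=\sqrt{H(1+\log t)},\qquad R(m)=\inf_{1\le t\le m}H_1(t)\,(m/t)^{1/4}.
\]
Then $R$ is non-decreasing, $R(m)/m^{1/4}$ is non-increasing, and
\[
\min\{m^{1/8},H_1(\sqrt m)\}\le R(m)\le H_1(m).
\]
So $R$ is admissible. For fixed $d,s$ and small $\eps$, Theorem~\ref{thm:main} gives
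$N_{\sigma_R}(\F,\eps)\le C\sqrt{H(1/\eps)}\le H(1/\eps)$. This is (iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:spectrum}]
Theorem~\ref{thm:main} gives the exponent $\gamma d/s$ for $R(m)=m^\gamma$, and the exponent $0$ for $R(m)=1+\frac14\log m$.

By \cite{YZ}, every continuous non-affine piecewise polynomial activation, in particular ReLU and $x\mapsto x^2$, has exponent $d/(2s)$. This gives the endpoint. Now let $\rho$ be continuous, non-affine and definable. It is $C^2$ off a finite set. If $\rho''$ is non-zero somewhere, second differences emulate squaring. Otherwise $\rho$ is piecewise affine with a corner, and two rescaled copies of it compute ReLU on any bounded interval. In both cases the size grows by a constant factor, independently of the accuracy. Hence $\alpha(\rho)\le d/(2s)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:speedup}]
The function $H(t)=\Psi(N_\rho(\F,1/t))$ is non-decreasing. It is finite by Corollary~\ref{cor:spectrum} and unbounded by Theorem~\ref{thm:qual}. Apply Theorem~\ref{thm:qual}(iii) to it.
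\end{proof}

\subsection{Proofs of Implication II}\label{a:cors}

\begin{proof}[Proof of Corollary~\ref{cor:brown}]
\emph{Lower bound.}
Let $k=k_n=\lceil Ac_n\rceil$, so that $X=\{0,\dots,k-1\}\in\mathcal X_n$. The signs of the increments $W((a+1)/k)-W(a/k)$ form a uniformly random labelling $y$ of $X$. Each increment has absolute value at most $k^{-1/2}/20$ with probability less than $\frac1{16}$.

By Proposition~\ref{prop:capacity}, Hoeffding's inequality and the Borel--Cantelli lemma, two statements hold almost surely for all large $n$. No network of size at most $2^{n-5}$ fits $y$, and at most $k/8$ increments are that small.

If $\|\Phi-W\|_\infty\le k^{-1/2}/40$, then $a\mapsto\Phi((a+1)/k)-\Phi(a/k)$ fits $y$. So the size of $\Phi$ exceeds $2^{n-6}$. Taking the largest $n$ with $k_n\le(40\eps)^{-2}$ gives $N_\sigma(W,\eps)\gtrsim R(\eps^{-2})$.

\smallskip\noindent\emph{Upper bound.}
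Extend $W$ to a two-sided Brownian motion. Let $\mathcal K=\{e:e(0)=0,\ \|e'\|_{L^2[0,1]}\le1\}$, and let $\mathsf F$ be the standard normal distribution function. We use three classical facts, combined as in \cite{KuelbsLi}.
\begin{enumerate}
\item[(a)] For $\delta\le1$, we have $\Pr(\sup_{[0,1]}|W|\le\delta)\ge\exp(-C\delta^{-2})$.
\item[(b)] For closed $E\subseteq C[0,1]$, we have $\Pr(W\in E+\lambda\mathcal K)\ge\mathsf F\big(\mathsf F^{-1}(\Pr(W\in E))+\lambda\big)$ \cite{Borell}.
\item[(c)] For $t\le1$, the set $\mathcal K$ has a uniform $t$-net of cardinality $\exp(O(1/t))$ \cite{BS}.
\end{enumerate}
Let $m=4^i$, $\delta=(\kappa\log m)^{-1/2}$ and $\lambda=C'/\delta+3\sqrt{\log m}$, where $C'$ is a large absolute constant. By (a) and (b), a Brownian path is within $\delta$ of $\lambda\mathcal K$ except with probability at most $m^{-4}$. By (c), the set $\lambda\mathcal K$ has a $\delta$-net of at most $\sqrt m$ elements if $\kappa$ is a small constant. Its elements are $\frac12$-H\"older with constant $\lambda$. So they are within $\delta$ of step functions of mesh $1/K'$, where $K'=\lceil(\lambda/\delta)^2\rceil$.

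Put $K=\lceil m\delta^2\rceil$. For each of the $3(K+1)$ points $x_0=a/K-z_t$, the path
\[
y\mapsto\sqrt K\,\big(W(x_0+y/K)-W(x_0)\big)
\]
is Brownian. By a union bound and Borel--Cantelli, almost surely $W$ has an $(m,3m^{-1/2})$-code with $r=0$ for all large $i$. Apply Lemma~\ref{lem:code} with the least $m=4^i$ such that $9m^{-1/2}\le\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bool}]
For the upper bound, let $j\ge1$ be least with $c_j\ge2^d$. Compute the address $\sum_i2^{i-1}x_i$ with one affine gate, read the truth table by Lemma~\ref{lem:lookup}(ii) with $\ell=1$, and subtract $\frac12$. By Lemma~\ref{lem:emulate}, this gives an MLP of bounded depth and size $O(d+2^j)=O(d+R(2^d))$.

For the lower bound, parity needs at least $d$ edges. For large $d$, let $n$ be largest with $2Ac_n\le2^d$, and put $d'=\lceil\log_2(Ac_n)\rceil\le d$. Then $\{0,1\}^{d'}\in\mathcal X_n$. By Proposition~\ref{prop:capacity}, some function of the first $d'$ bits needs size greater than $2^{n-5}$. By \eqref{eq:growth}, $2^{n+1}\ge R(2^d/(2A))\gtrsim R(2^d)$.
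\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BMM} P. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation} 10 (1998).

\bibitem{BBBV} C. Bennett, E. Bernstein, G. Brassard and U. Vazirani. Strengths and weaknesses of quantum computing. \emph{SIAM J. Comput.} 26 (1997).

\bibitem{BN} G. Binyamini and D. Novikov. Tameness in geometry and arithmetic: beyond o-minimality. \emph{Proc. ICM} (2022).

\bibitem{BS} M. Birman and M. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sbornik} 73 (1967).

\bibitem{Borell} C. Borell. The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.} 30 (1975).

\bibitem{CWW} Z. Cheng, L.-L. Wang and Z. Wang. Arbitrary-accuracy neural approximation with optimal neuron count and optimal bit complexity. arXiv:2609.35628 (2026).

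\bibitem{DL} R. DeVore and G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.

\bibitem{vdD} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{GJ} P. Goldberg and M. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18 (1995).

\bibitem{GKP} J. Gwo\'zdziewicz, K. Kurdyka and A. Parusi\'nski. On the number of solutions of an algebraic equation on the curve $y=e^x+\sin x$, $x>0$, and a consequence for o-minimal structures. \emph{Proc. Amer. Math. Soc.} 127 (1999).

\bibitem{KM} M. Karpinski and A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. \emph{J. Comput. System Sci.} 54 (1997).

\bibitem{KL} P. Kidger and T. Lyons. Universal approximation with deep narrow networks. \emph{COLT} (2020).

\bibitem{KP} C. Kinn and P. Petersen. Fast approximation and learning of binary classification tasks in o-minimal structures using ReLU neural networks. arXiv:2607.01266 (2026).

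\bibitem{KT} A. Kolmogorov and V. Tikhomirov. $\eps$-entropy and $\eps$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14 (1959).

\bibitem{Source} A. Kratsios, S. Brugiapaglia, B. J. Kim, G. Cousins and H. S\'aez de Oc\'ariz Borde. Algorithmic foundations of deep learning: complexity-theoretic rates and a characterization of universal approximation. arXiv:2606.26705 (2026).

\bibitem{Companion} A. Kratsios, G. Cousins, H. S\'aez de Oc\'ariz Borde, B. J. Kim and S. Brugiapaglia. Every feedforward neural network definable in an o-minimal structure has finite sample complexity. arXiv:2605.07097 (2026).

\bibitem{KuelbsLi} J. Kuelbs and W. V. Li. Metric entropy and the small ball problem for Gaussian measures. \emph{J. Funct. Anal.} 116 (1993).

\bibitem{Las} M. Laskowski. Vapnik--Chervonenkis classes of definable sets. \emph{J. London Math. Soc.} 45 (1992).

\bibitem{LSYZ26} B. Li, Z. Shen, H. Yang and S. Zhang. Optimal tradeoffs between network size and parameter magnitude in neural approximation and minimax regression. arXiv:2609.25710 (2026).

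\bibitem{LSYZ} J. Lu, Z. Shen, H. Yang and S. Zhang. Deep network approximation for smooth functions. \emph{SIAM J. Math. Anal.} 53 (2021).

\bibitem{MP} V. Maiorov and A. Pinkus. Lower bounds for approximation by MLP neural networks. \emph{Neurocomputing} 25 (1999).

\bibitem{MX} T. Mao and J. Xu. Do neural networks really beat the curse of dimensionality? A bit-complexity view. arXiv:2608.01357 (2026).

\bibitem{Shamir} A. Shamir. How to share a secret. \emph{Commun. ACM} 22 (1979).

\bibitem{Siegel} J. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. \emph{J. Mach. Learn. Res.} 24 (2023).

\bibitem{TT} M. Tang and A. Townsend. Rational neural networks have expressivity advantages. arXiv:2602.12390 (2026).

\bibitem{Warren} H. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133 (1968).

\bibitem{Yar17} D. Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks} 94 (2017).

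\bibitem{Yar18}
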